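\documentclass{llncs}

\usepackage{amsmath, amssymb}

\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\chr}{char}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\les}{\lessapprox}
\renewcommand{\phi}{\varphi}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\mm}[1]{\langle #1\rangle}

\begin{document}

\title{Bilinear Complexity of Group Algebras in Arbitrary Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We bound the rank of multiplication in a group algebra $k[G]$ without assuming semisimplicity. Up to a factor $|G|^{o(1)}$, over every field the rank is at most $|G|^{\omega-1}\le|G|^{5/4}$ for nilpotent groups, at most $|G|^{4/3}$ for solvable groups, and at most $|G|^{3/2}$ for all finite groups, where $\omega$ is the exponent of matrix multiplication. The first bound covers $p$-groups in characteristic $p$, and some of these are shown to require $|G|^{\omega/2-o(1)}$ multiplications. We also raise Pospelov's lower bound $\frac52|G|-o(|G|)$ to $3|G|-o(|G|)$, under a weaker hypothesis which admits modular group algebras.
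\end{abstract}

\section{Introduction}\label{sec:intro}

How many bilinear multiplications are needed for a product in the group algebra $k[G]$ of a finite group? If the characteristic of $k$ does not divide $|G|$, Wedderburn's theorem turns this into a question about matrices. Pospelov~\cite{Posp} obtained two kinds of bounds in this way. For groups with $o(|G|)$ irreducible representations, he derived the lower bound $\frac52|G|-o(|G|)$ from a theorem of Bl\"aser~\cite{Bl00}. For all groups, he proved the upper bound $|G|^{\omega/2+o(1)}$. Umans~\cite{Uman} later showed that the complex Fourier transform of any finite group has the same upper bound.

The exponent $\omega$ of matrix multiplication is now known to be at most $9/4$~\cite{Open} over every field~\cite{Li,Lu}, so the semisimple upper bound becomes $|G|^{9/8+o(1)}$. None of this applies in the \emph{modular} case, where the characteristic $p$ divides $|G|$. For a $p$-group the only irreducible representation is the trivial one, and the Fourier transform retains a single coefficient. We know of no published subquadratic bound covering all modular group algebras, or even those of all $p$-groups.

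Our principal result supplies such bounds. Over a field of characteristic $p$, and up to a factor $|G|^{o(1)}$, we prove
$$
\rk k[G]\le
\begin{cases}
|G|^{\omega-1}\le|G|^{5/4}&\text{if $G$ has a normal $p$-complement,}\\
|G|^{\omega-11/12}\le|G|^{4/3}&\text{if $G$ is solvable,}\\
|G|^{2\omega/3}\le|G|^{3/2}&\text{for every $G$.}
\end{cases}
$$
The first line includes all nilpotent groups. We also exhibit $p$-groups whose algebras have rank at least $|G|^{\omega/2-o(1)}$. Hence all $p$-group algebras in characteristic $p$ have almost linear rank if and only if $\omega=2$.

The first two bounds come from one reduction. If $H$ is a normal subgroup of index $m$, a product in $k[G]$ can be written as a product of $m\times m$-matrices over $k[H]$. Such representations are classical and underlie fast multiplication of skew polynomials~\cite{Calb,Chye}. A single product uses only a small part of these matrices. We show that for suitable quotients $G/H$, each matrix product can deliver $m^{1-o(1)}$ independent products in $k[G]$, whatever the action on $H$ is. When the quotient is an elementary abelian $p$-group, the reason is that translating a polynomial does not change its leading term. To separate the products we borrow Strassen's quadratic weights~\cite{St87}, Bini's interpolation~\cite{Bini}, and Coppersmith and Winograd's use of progression-free sets~\cite{Cowi}. The exponent $2\omega/3$ in the third bound is the one Strassen~\cite{St88} found for the \emph{asymptotic} rank of arbitrary tensors. Here it bounds the rank itself.

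On the lower side, we prove that an algebra of dimension $N$ has rank at least $3N-o(N)$ whenever its regular module has length $o(N)$ over the algebraic closure. This replaces $\frac52$ by $3$ in Pospelov's theorem. It also applies to many modular group algebras, for example to those of the symmetric groups. The proof extends Landsberg's bound $3n^2-o(n^2)$ for complex matrix multiplication~\cite{Land}, which combines the Koszul flattenings of Landsberg and Ottaviani~\cite{Laot} with a substitution argument of Bl\"aser~\cite{Bl99}. A preprint of November 2026 is reported in~\cite{Qlft} to claim $\omega=9/4$. We have not examined it and do not use it. It would give a superlinear lower bound in the semisimple case (Remark~\ref{rem:tau}), so the main interest of our lower bounds is in the modular case.

Sections~\ref{sec:basics} and~\ref{sec:model} fix the notation and the model. Sections~\ref{sec:structure} and~\ref{sec:bounds} state the facts we use from group theory, complexity theory and combinatorics. The lower bounds are proved in Sect.~\ref{sec:lower} and the upper bounds in Sect.~\ref{sec:upper}. Section~\ref{sec:conclusion} lists what remains open.

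\section{Basic Definitions}\label{sec:basics}

Algebras are associative and have a unit. We write $\bar k$ for an algebraic closure of $k$. For a finite-dimensional $k$-algebra $A$, its \emph{length} $\ell(A)$ is the composition length of $A\otimes_k\bar k$ as a left module over itself. For instance, a product of matrix algebras $k^{n_\tau\times n_\tau}$ has length $\sum_\tau n_\tau$.

The number of conjugacy classes of a finite group $G$ is $t(G)$. For an integer $n\ge1$, $n_p$ is the largest power of $p$ dividing $n$, and $n_{p'}=n/n_p$. A \emph{normal $p$-complement} of $G$ is a normal subgroup of order $|G|_{p'}$.

A \emph{tri-colored sum-free set} of size $\mu$ in an abelian group is a list of triples $(\alpha_i,\beta_i,\gamma_i)$, $1\le i\le\mu$, such that $\alpha_i+\beta_j+\gamma_l=0$ exactly when $i=j=l$.

\section{Computational Model}\label{sec:model}

The \emph{rank} $\rk\phi$ of a bilinear map is the least $r$ for which
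\begin{equation}\label{eq:alg}
\phi(x,y)=\sum_{\rho=1}^r u_\rho(x)v_\rho(y)w_\rho
\end{equation}
with linear forms $u_\rho,v_\rho$ and vectors $w_\rho$. The rank of an algebra is that of its multiplication. Extending the field from $k$ to $K$ does not increase the rank, and a finite extension lowers it by a factor of at most $[K:k]^2$.

We write $\phi\le\psi$ if $\phi(x,y)=C\psi(Ax,By)$ for some linear maps $A,B,C$. This implies $\rk\phi\le\rk\psi$ and is preserved by direct sums and tensor products. The direct sum of $\mu$ copies of $\phi$ is $\mu\odot\phi$. If $X$ is a finite subset of a possibly infinite group, $\phi_X$ denotes multiplication of two elements of the group algebra supported on $X$.

The product of an $a\times b$-matrix and a $b\times c$-matrix is denoted by $\mm{a,b,c}$. We put $R(m)=\rk\mm{m,m,m}$ over $k$, so that $R(m)=m^{\omega+o(1)}$. The exponent $\omega$ depends only on $\chr k$~\cite[Chap.~15]{Burg}. For quantities depending on a group $G$, the notation $f\les g$ means that for every $\delta>0$ we have $f\le C|G|^\delta g$, with $C$ depending only on $k$ and $\delta$.

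\section{Structure of Groups and Group Algebras}\label{sec:structure}

If $\chr k\nmid|G|$, then $\bar k[G]$ is a product of $t(G)$ matrix algebras whose sizes $n_\tau$ satisfy $\sum n_\tau^2=|G|$. Applied to a subgroup, this bounds the length in any characteristic.

\begin{proposition}\label{prp:length}
If $H$ is a subgroup of $G$ and $\chr k\nmid|H|$, then
$$
\ell(k[G])\le|G|\sqrt{t(H)/|H|}.
$$
\end{proposition}
\begin{proof}
Restricting a module to $H$ cannot decrease its length. The restriction of $\bar k[G]$ is a sum of $|G:H|$ copies of $\bar k[H]$. Each has length $\sum n_\tau\le\sqrt{t(H)|H|}$ by the Cauchy--Schwarz inequality.\qed
\end{proof}

The upper bounds use two facts about chains of subgroups. The second depends on the classification of finite simple groups and is needed only for Theorem~\ref{thm:all}.

\begin{theorem}[\cite{Glas}]\label{thm:glasby}
A solvable group of order $n$ has derived length $O(\log\log n)$ as $n\to\infty$.
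\end{theorem}

\begin{theorem}[\cite{Lev}]\label{thm:lev}
A group of composite order $n$ has a proper subgroup of order at least $\sqrt n$.
\end{theorem}

\section{Bounds for Semisimple Algebras and Sum-Free Sets}\label{sec:bounds}

We need the following case of Sch\"onhage's $\tau$-theorem.

\begin{theorem}[\cite{Schn}]\label{thm:tau}
$\rk(k^{n_1\times n_1}\times\dotsm\times k^{n_t\times n_t})\ge n_1^\omega+\dotsb+n_t^\omega$.
\end{theorem}

Pospelov's upper bound holds over finite fields, and therefore over all their extensions.

\begin{theorem}[\cite{Posp}]\label{thm:posp}
If $\chr k=p>0$ and $p\nmid|G|$, then $\rk k[G]\les|G|^{\omega/2}$.
\end{theorem}

For cyclic $G$, fast polynomial multiplication~\cite{Caka} gives $\rk k[G]\les|G|$ over every field. Finally, we use two constructions of sum-free sets.

\begin{theorem}[\cite{Behr,Kss,Pebo}]\label{thm:sumfree}
\begin{enumerate}
\item The group $\ZZ_r$ has a tri-colored sum-free set of size $r^{1-o(1)}$ as $r\to\infty$.
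\item Let $q$ be a fixed prime and $\theta_q=\min_{x>0}(1+x+\dotsb+x^{q-1})x^{-(q-1)/3}$. The group $\ZZ_q^n$ has a tri-colored sum-free set of size $\theta_q^{\,n-o(n)}$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

The first set consists of the triples $(i,i,-2i)$ with $i$ in a Behrend set in $[0,r/2)$. For the second we note that
\begin{equation}\label{eq:theta}
\theta_q>q^{11/12}\quad\text{for every prime $q$.}
\end{equation}
Indeed, $\theta_q/q$ decreases to $0.8414\dots$~\cite{Bccg}, which settles $q\ge11$. For $q=2,3,5,7$, the number $\theta_q$ exceeds $1.889$, $2.75$, $4.46$, $6.15$, while $q^{11/12}$ is less than $1.888$, $2.74$, $4.38$, $5.96$, respectively.

\section{Lower Bounds}\label{sec:lower}

Extending the field does not increase the rank, so in the proofs of this section $k$ is algebraically closed.

Fix $s\ge1$, let $E$ have basis $e_0,\dotsc,e_{2s}$, and put $b=\binom{2s+1}{s}$. For a tuple $a=(a_0,\dotsc,a_{2s})$ of elements of an algebra $A$ and an $A$-module $V$, define
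$$
\Phi_V(a):\Lambda^sE\otimes V\to\Lambda^{s+1}E\otimes V,\qquad
\xi\otimes v\mapsto\sum_{i=0}^{2s}(e_i\wedge\xi)\otimes a_iv.
$$
Both spaces have dimension $b\dim V$. The nondegeneracy of this map for suitable matrices is known, see~\cite{Laot,Dema}. We include a proof valid in every characteristic.

\begin{lemma}\label{lem:koszul}
If $D$ is a simple $A$-module, then $\Phi_D(a)$ has rank at least $b(\dim D-s)$ for some $a$.
\end{lemma}
\begin{proof}
By Burnside's theorem the $a_i$ may act on $D$ as arbitrary matrices. We take them block diagonal, with $\lfloor\dim D/(s+1)\rfloor$ blocks of size $s+1$ and one zero block. It thus suffices to make $\Phi_D(a)$ invertible when $\dim D=s+1$.

Choose distinct $\lambda_0,\dotsc,\lambda_{2s}\in k$, and put $c_i=(1,\lambda_i,\dotsc,\lambda_i^s)^{\mathsf T}$ and $a_i=c_ic_i^{\mathsf T}$. Consider the space with basis $[S,i]$, where $S\subset\{0,\dotsc,2s\}$, $|S|=s$ and $i\notin S$. Then $\Phi_D(a)$ is the composition of
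$$
e_S\otimes v\mapsto\sum_{i\notin S}(c_i^{\mathsf T}v)[S,i]
\qquad\text{and}\qquad
[S,i]\mapsto(e_i\wedge e_S)\otimes c_i.
$$
The first map is block diagonal with one block for each $S$. The second is block diagonal with one block for each set $S\cup\{i\}$. Up to transposition and signs of columns, every block is a Vandermonde matrix of size $s+1$ with distinct nodes.\qed
\end{proof}

\begin{theorem}\label{thm:three}
Let $A$ be an algebra of dimension $N$ and length $\ell$ over any field. For every $s\ge1$,
$$
\rk A\ge\Bigl(3-\frac1{s+1}\Bigr)N-\Bigl(\binom{2s+1}{s}+2s\Bigr)\ell.
$$
In particular, $\rk A\ge3N-o(N)$ in every family with $\ell=o(N)$.
\end{theorem}
\begin{proof}
For each isomorphism class of simple modules $D$ with $\dim D>s$, choose a minor of $\Phi_D(a)$ of size $b(\dim D-s)$ which is a nonzero polynomial in $a$. Lemma~\ref{lem:koszul} allows this. Let $\Delta$ be the product of these minors. The sum of the dimensions of the distinct simple modules is the length of $A/\rad A$, so $\deg\Delta\le b\ell$.

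Take a representation~\eqref{eq:alg} of the multiplication with $r=\rk A$. Since $A$ has a unit, the $u_\rho$ span $A^*$, and we may assume that $u_1,\dotsc,u_N$ is a basis. Write $\Delta$ in the coordinates $u_\rho(a_i)$, $\rho\le N$, and pick one of its monomials. It involves at most $b\ell$ indices $\rho$. Setting the coordinates with all other indices to zero leaves a nonzero polynomial. Hence there is a tuple $a$ with $\Delta(a)\ne0$ for which at least $N-b\ell$ of the vectors $\eta_\rho=\sum_iu_\rho(a_i)e_i$ vanish.

By~\eqref{eq:alg}, $\Phi_A(a)$ is the sum of the maps $\xi\otimes y\mapsto(\eta_\rho\wedge\xi)\otimes v_\rho(y)w_\rho$. Each has rank at most $\binom{2s}{s}$, and at most $r-N+b\ell$ of them are nonzero. On the other hand, a composition series of $A$ makes $\Phi_A(a)$ block triangular. Its $\ell$ diagonal blocks $\Phi_D(a)$ have ranks at least $b(\dim D-s)$. Therefore
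$$
(r-N+b\ell)\binom{2s}{s}\ge b(N-s\ell).
$$
Since $b/\binom{2s}{s}=2-\frac1{s+1}$, the inequality follows. For the last assertion, apply it with arbitrarily large fixed $s$.\qed
\end{proof}

\subsection{Semisimple Case}

Proposition~\ref{prp:length} with $H=G$ gives the improvement of Pospelov's bound.

\begin{corollary}\label{cor:semi}
In a family of groups with $\chr k\nmid|G|$ and $t(G)=o(|G|)$,
$$
\rk k[G]\ge3|G|-o(|G|).
$$
\end{corollary}

\begin{remark}\label{rem:tau}
In this setting, Theorem~\ref{thm:tau} and convexity give $\rk k[G]\ge|G|\,(|G|/t(G))^{\omega/2-1}$. This is stronger than Corollary~\ref{cor:semi} if $\omega>2$. In the modular case the same argument sees only $k[G]/\rad k[G]$, which may be an arbitrarily small part of the algebra.
\end{remark}

\subsection{Modular Case}

\begin{corollary}\label{cor:mod}
Suppose that each group $G$ of a family has a subgroup $H$ with $\chr k\nmid|H|$, and that $t(H)/|H|\to0$ along the family. Then $\rk k[G]\ge3|G|-o(|G|)$. In particular, this bound holds over every field for $S_n$ and $GL(n,q)$ as $n\to\infty$.
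\end{corollary}
\begin{proof}
Combine Proposition~\ref{prp:length} with Theorem~\ref{thm:three}. For the examples, fix a nonabelian group $F$ with $\chr k\nmid|F|$. Both $S_n$ and $GL(n,q)$ contain $H=F^j$ with $j=\lfloor n/|F|\rfloor$, and $t(H)/|H|=(t(F)/|F|)^j\to0$.\qed
\end{proof}

The algebra of a $p$-group in characteristic $p$ has length equal to its dimension, so Theorem~\ref{thm:three} gives nothing for it. Nevertheless, its radical can contain large matrix products.

\begin{theorem}\label{thm:heis}
Let $\chr k=p>0$. There is an infinite family of $p$-groups with $\rk k[G]\ge|G|^{\omega/2-o(1)}$.
\end{theorem}
\begin{proof}
Let $n$ be large and $m=p^n$. Let $G$ be the Heisenberg group of order $m^{2n+1}$ over $\ZZ_m$. It has generators $x_1,\dotsc,x_n,y_1,\dotsc,y_n,z$ of order $m$, with $x_\sigma y_\sigma=zy_\sigma x_\sigma$ and all other pairs commuting. Put $T=z-1$, so that $k[G]$ is an algebra over $S=k[T]/(T^m)$. It acts on the free $S$-module with basis $e_j$, $j\in\ZZ_m^n$: the element $x_\sigma$ multiplies $e_j$ by $z^{j_\sigma}$, and $y_\sigma$ increases $j_\sigma$ by one.

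Put $d=\lfloor m/(4n^2)\rfloor$ and $\kappa=n^2d\le m/4$. Let $V$ be the $S$-span of the $e_j$ with $j\in J=\{0,\dotsc,d-1\}^n$. For $j\in J$, the element
$$
L_j=\prod_{\sigma=1}^n\ \prod_{0\le i<d,\ i\ne j_\sigma}(x_\sigma-z^i)
$$
annihilates $e_{j'}$ for all $j'\in J\setminus\{j\}$. For $0<i<m$, the element $z^i-1$ is a unit times $T^{i_p}$. Moreover, for $c<m$,
$$
\sum_{i=1}^ci_p\le\sum_{\nu=0}^{n-1}p^\nu\lfloor c/p^\nu\rfloor\le nc.
$$
Applying this with $c=j_\sigma$ and $c=d-1-j_\sigma$ shows that $L_j$ multiplies $e_j$ by a unit times $T^v$ with $v\le\kappa$. Multiply $L_j$ on the left by a suitable element of $S$ and a monomial in the $y_\sigma$. We obtain elements $E_{ij}\in k[G]$, for $i,j\in J$, which preserve $V$ and act on it as $T^\kappa$ times the matrix units.

For $d^n\times d^n$-matrices $X,Y$ over $S$, the product of $\sum X_{ij}E_{ij}$ and $\sum Y_{ij}E_{ij}$ acts on $V$ as $T^{2\kappa}XY$. So it determines $XY$ modulo $T^{m-2\kappa}$ by a $k$-linear map. If the entries of $X$ and $Y$ are polynomials of degree less than $\mu=\lfloor m/4\rfloor$, this is their full product over $k[T]$. Interpolation and evaluation at $\mu$ points give $\mu\odot\mm{d^n,d^n,d^n}\le\phi_G$. By Theorem~\ref{thm:tau}, $\rk k[G]\ge\mu d^{n\omega}$. Since $d=m^{1-o(1)}$, this is $|G|^{\omega/2-o(1)}$.\qed
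\end{proof}

\section{Upper Bounds}\label{sec:upper}

We first describe how to obtain many group algebra products from few matrix products. In the next three lemmas the ground field is called $K$.

\begin{definition}
Let $Q$ be a finite abelian group, written additively. A \emph{separating system} for $Q$ of size $\mu$ and width $h$ consists of a set $Z$ of $h$ elements and functions $u_i,v_i,w_i:Q\times Z\to K$ and $\chi_i:Q\to K\setminus\{0\}$, $1\le i\le\mu$, such that for all $a\in Q$ and all $i,j,l$,
\begin{equation}\label{eq:sep}
\sum_{x\in Q,\ z\in Z}u_i(x,z)\,v_j(x+a,z)\,w_l(x,z)=
\begin{cases}\chi_i(a)&\text{if $i=j=l$,}\\0&\text{otherwise.}\end{cases}
\end{equation}
Its \emph{gain} is $\mu/h$.
\end{definition}

\begin{lemma}\label{lem:key}
Let $\pi:\Gamma\to Q$ be a surjective group homomorphism, and choose $s_x\in\pi^{-1}(x)$ for each $x\in Q$. Let $X\subseteq\Gamma$ and $Y\subseteq\ker\pi$ be finite sets such that $s_xgs_{x+\pi(g)}^{-1}\in Y$ for all $g\in X$ and $x\in Q$. If $Q$ has a separating system of size $\mu$ and width $h$, and $\mm{|Q|,|Q|,|Q|}$ has rank at most $R$, then
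$$
\mu\odot\phi_X\le(hR)\odot\phi_Y.
$$
\end{lemma}
\begin{proof}
Let $f_1,\dotsc,f_\mu$ and $g_1,\dotsc,g_\mu$ be supported on $X$. Denote by $f_{i,a}$ and $g_{j,a}$ their parts supported on $\pi^{-1}(a)$. For each $z\in Z$, define matrices with rows and columns indexed by $Q$:
\begin{align*}
A^z_{x,x+a}&=\sum_i u_i(x,z)\chi_i(a)^{-1}\,s_xf_{i,a}s_{x+a}^{-1},\\
B^z_{y,y+b}&=\sum_j v_j(y,z)\,s_yg_{j,b}s_{y+b}^{-1}.
\end{align*}
Their entries are supported on $Y$. A bilinear algorithm for matrix multiplication remains valid when the entries lie in any $K$-algebra. So the $h$ matrices $C^z=A^zB^z$ can be computed with $hR$ instances of $\phi_Y$. In these products the inner representatives cancel:
$$
s_x^{-1}C^z_{x,x+c}s_{x+c}
=\sum_{a\in Q}\sum_{i,j}u_i(x,z)v_j(x+a,z)\chi_i(a)^{-1}f_{i,a}g_{j,c-a}.
$$
Multiply by $w_l(x,z)$ and sum over $x$, $z$ and $c$. By~\eqref{eq:sep} the result is $\sum_{a,c}f_{l,a}g_{l,c-a}=f_lg_l$.\qed
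\end{proof}

Characters give separating systems when $|Q|$ is invertible in $K$.

\begin{lemma}\label{lem:tame}
Suppose that $K$ contains a primitive $|Q|$-th root of unity and that $Q$ has a tri-colored sum-free set of size $\mu$. Then $Q$ has a separating system of size $\mu$ and width $1$.
\end{lemma}
\begin{proof}
The character group of $Q$ is isomorphic to $Q$, so it has such a set $(\alpha_i,\beta_i,\gamma_i)$. Put $u_i=\alpha_i$, $v_i=\chi_i=\beta_i$ and $w_i=\gamma_i/|Q|$. The sum in~\eqref{eq:sep} is $\beta_j(a)$ if the character $\alpha_i\beta_j\gamma_l$ is trivial, and zero otherwise.\qed
\end{proof}

A $p$-group has no nontrivial characters in characteristic $p$. Monomials take their place, and they give a gain close to $|Q|$.

\begin{lemma}\label{lem:wild}
Let $m>1$ be a power of $p=\chr K$, let $s\ge1$, and put $h=sm^2+1$. Suppose that $K$ contains $\FF_m$ and a primitive $h$-th root of unity. Then the additive group $Q=\FF_m^s$ has a separating system of size $\lceil m/2\rceil^s$ and width $h$.
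\end{lemma}
\begin{proof}
Let $Z$ be the group of $h$-th roots of unity, and note that $h=1$ in $K$. The indices run over $\{0,\dotsc,\lceil m/2\rceil-1\}^s$, and $\|\cdot\|$ is the Euclidean norm. Put $\chi_i=1$ and
$$
u_i(x,z)=v_i(x,z)=z^{\|i\|^2}\prod_{\sigma=1}^sx_\sigma^{i_\sigma},\qquad
w_l(x,z)=(-1)^sz^{-2\|l\|^2}\prod_{\sigma=1}^sx_\sigma^{m-1-2l_\sigma}.
$$
All exponents of the $x_\sigma$ are nonnegative, and $0^0=1$. With $e=\|i\|^2+\|j\|^2-2\|l\|^2$, the sum in~\eqref{eq:sep} equals
\begin{equation}\label{eq:factor}
\Bigl(\sum_{z\in Z}z^e\Bigr)\prod_{\sigma=1}^s
\Bigl(-\sum_{x\in\FF_m}x^{i_\sigma+m-1-2l_\sigma}(x+a_\sigma)^{j_\sigma}\Bigr).
\end{equation}
Put $d=i+j-2l\in\ZZ^s$. The polynomial summed in the $\sigma$-th factor is monic of degree $m-1+d_\sigma$, whatever $a_\sigma$ is. The sum $\sum_{x\in\FF_m}x^\nu$ is $0$ for $0\le\nu<m-1$ and $-1$ for $\nu=m-1$. Hence that factor is $0$ if $d_\sigma<0$, and $1$ if $d_\sigma=0$.

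If $i=j=l$, then $d=0$ and $e=0$, so~\eqref{eq:factor} equals $1$. Otherwise we may assume that all $d_\sigma\ge0$. Then
$$
e=\|i-l\|^2+\|j-l\|^2+2\sum_\sigma l_\sigma d_\sigma>0.
$$
Also $e\le\|i\|^2+\|j\|^2<h$. Thus the sum over $Z$ vanishes.\qed
\end{proof}

We now apply these reductions along a chain of subgroups.

\begin{theorem}\label{thm:main}
Let $\chr k=p>0$. Let $H$ be a normal subgroup of a finite group $G$ such that $G/H$ is solvable of order $n$. Then
$$
\rk k[G]\les n^{\omega-1}\,(n_{p'})^{1/12}\,\rk k[H].
$$
\end{theorem}
\begin{proof}
Fix $\delta>0$ and put $\beta=\omega-1+3\delta$. All constants below depend only on $k$ and $\delta$.

\emph{Choice of constants.} Define the \emph{cost} of a separating system for $Q$ to be $\lceil hR(|Q|)/\mu\rceil$. If $|Q|$ is large enough, then $R(|Q|)\le|Q|^{\omega+\delta}$ and $|Q|^\delta\ge2$. In that case a gain of at least $|Q|^{1-\lambda-\delta}$, with $\lambda\ge0$, gives cost at most $|Q|^{\beta+\lambda}$. We make the following choices over $\bar k$, in this order.
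\begin{enumerate}
\item An elementary abelian $p$-group $Q_p\ne0$ with a system of cost at most $|Q_p|^\beta$. Lemma~\ref{lem:wild} gives gain at least $(m/2)^s/(sm^2+1)$. This exceeds $m^{s(1-\delta)}$ if $m^{\delta/2}\ge2$ and $s$ is large.
\item A prime $r\ne p$ with a system for $\ZZ_r$ of cost at most $r^\beta$. It exists by Lemma~\ref{lem:tame} and Theorem~\ref{thm:sumfree}.
\item A number $B\ge p$ with $B^\delta\ge4r^\beta$.
\item For each prime $q\le B$ other than $p$, an elementary abelian $q$-group $Q_q\ne0$ with a system of cost at most $|Q_q|^{\beta+1/12}$. It exists by Lemma~\ref{lem:tame}, Theorem~\ref{thm:sumfree} and~\eqref{eq:theta}.
\end{enumerate}
These finitely many systems are defined over one finite extension $K$ of $k$. Let $M$ be a common multiple of their sizes, and let $c(X)$ be the rank of $M\odot\phi_X$ over $K$. For any of the chosen systems, $M/\mu$ applications of Lemma~\ref{lem:key} give
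\begin{equation}\label{eq:step}
c(X)\le(\text{cost of the system})\cdot c(Y).
\end{equation}

\emph{One step of the chain.} Let $G_1$ be a normal subgroup of index $m$ in a finite group $G_0$. We claim that
\begin{equation}\label{eq:cases}
\frac{c(G_0)}{c(G_1)}\le
\begin{cases}
m^2&\text{always,}\\
m^\beta&\text{if $G_0/G_1\cong Q_p$,}\\
m^{\beta+1/12}&\text{if $G_0/G_1\cong Q_q$, $q\ne p$,}\\
m^{\beta+\delta}&\text{if $G_0/G_1$ is cyclic and $m>B$.}
\end{cases}
\end{equation}
For the first bound, write the two factors as $\sum s_af_a$ and $\sum g_bs_b$, with coset representatives $s_a$ and $f_a,g_b\in K[G_1]$, and compute all $f_ag_b$. The next two are~\eqref{eq:step} with $X=G_0$ and $Y=G_1$.

For the last bound we pass to an infinite group, so that even a large prime index can be treated in steps of index $r$. Let $g\in G_0$ generate $G_0/G_1$. Form $\Gamma=G_1\rtimes\langle y\rangle$, where $y$ has infinite order and acts as conjugation by $g$. Let $E$ be least with $r^E\ge m$. For $0\le e\le E$ put
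$$
y_e=y^{r^e},\qquad\Gamma_e=G_1\rtimes\langle y_e\rangle,\qquad
X_e=\bigcup_{j=0}^{r^{E-e}}y_e^jG_1.
$$
The homomorphism $\Gamma\to G_0$ which fixes $G_1$ and sends $y$ to $g$ maps $X_0$ onto $G_0$. Hence $c(G_0)\le c(X_0)$.

For $e<E$, use the map $\Gamma_e\to\Gamma_e/\Gamma_{e+1}\cong\ZZ_r$ and the representatives $s_x=y_e^x$, $0\le x<r$. For $0\le j\le r^{E-e}$ we have
$$
s_x\,y_e^jG_1\,s_{(x+j)\bmod r}^{-1}=y_{e+1}^{\lfloor(x+j)/r\rfloor}G_1\subseteq X_{e+1}.
$$
So~\eqref{eq:step} gives $c(X_e)\le r^\beta c(X_{e+1})$. The set $X_E$ consists of two cosets of $G_1$, and the argument for the first bound gives $c(X_E)\le4c(G_1)$. Since $r^E<rm$ and $m>B$, we obtain $c(G_0)/c(G_1)\le4r^\beta m^\beta\le m^{\beta+\delta}$. This proves~\eqref{eq:cases}.

\emph{The chain.} Start with the derived series of $G/H$ and refine each of its abelian factors as follows. Write the factor as a product of cyclic groups of prime power order. Split off those of order greater than $B$, one at a time. What remains involves only primes $q\le B$, and its Sylow $q$-subgroup has a series with at most $\log_2B$ elementary abelian factors. Split each of these into copies of $Q_q$ and one leftover factor of order less than $|Q_q|$.

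Within one factor of the derived series, the product of the orders of the leftover factors is bounded by a constant. By Theorem~\ref{thm:glasby}, their product over the whole series is $O(n^\delta)$. Lift the refined series to a chain from $G$ to $H$. Apply the first line of~\eqref{eq:cases} to the leftover factors and the other lines to the rest. This gives
$$
c(G)=O\bigl(n^{\beta+3\delta}(n_{p'})^{1/12}\bigr)\,c(H).
$$
Finally, $\rk k[G]\le[K:k]^2c(G)$ and $c(H)\le M\rk k[H]$. As $\delta$ is arbitrary, the theorem follows.\qed
\end{proof}

\begin{corollary}\label{cor:main}
Let $\chr k=p>0$.
\begin{enumerate}
\item If $G$ has a normal $p$-complement, in particular if $G$ is nilpotent, then
$$
\rk k[G]\les|G|_p^{\omega-1}\,|G|_{p'}^{\omega/2}\le|G|^{\omega-1}\le|G|^{5/4}.
$$
\item If $G$ is solvable, then $\rk k[G]\les|G|^{\omega-11/12}\le|G|^{4/3}$.
\item The least $\tau$ such that $\rk k[G]\les|G|^\tau$ for all $p$-groups satisfies $\omega/2\le\tau\le\omega-1$. Thus $\tau=1$ if and only if $\omega=2$.
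\end{enumerate}
\end{corollary}
\begin{proof}
For the first statement, let $H$ be the complement and use Theorem~\ref{thm:posp}. For the second, take $H=1$. The numerical bounds follow from $2\le\omega\le9/4$~\cite{Open,Li,Lu}. The third statement combines the first with Theorem~\ref{thm:heis}.\qed
\end{proof}

\begin{remark}
For $H=1$, Theorem~\ref{thm:main} also bounds the number of all arithmetic operations. Multiplication by $s_x$ only permutes coefficients, so each reduction spends $O(|X|)$ linear operations on a batch of $M$ instances of $\phi_X$. At every step our bound on the number of batches grows by at least the factor by which $|X|$ shrinks. Each of the $O(\log n)$ steps therefore costs at most a constant times the final bound on the number of batches.
\end{remark}

For arbitrary groups we use a weaker reduction, which does not need a normal subgroup.

\begin{lemma}\label{lem:cover}
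Let $H$ be a subgroup of index $m$ in a finite group $G\ne1$. Let $1\le a\le m$ and $b=\lceil(m/a)\ln|G|\rceil$. Then $\phi_G\le\mm{a,m,b}\otimes\phi_H$.
\end{lemma}
\begin{proof}
Let $s_1,\dotsc,s_m$ represent the left cosets of $H$. Choose $z_1,\dotsc,z_b\in G$ independently and uniformly. The expected number of elements outside all sets $s_iHz_l$, with $i\le a$ and $l\le b$, is $|G|(1-a/m)^b<1$. Fix a choice for which these sets cover $G$.

Let $P:k[G]\to k[H]$ delete the coefficients outside $H$. It is right $k[H]$-linear, and $g=\sum_js_jP(s_j^{-1}g)$ for every $g\in k[G]$. Therefore
$$
P(s_i^{-1}fgz_l^{-1})=\sum_{j=1}^mP(s_i^{-1}fs_j)\,P(s_j^{-1}gz_l^{-1}).
$$
This is the product of an $a\times m$-matrix and an $m\times b$-matrix over $k[H]$. Its $(i,l)$-th entry lists the coefficients of $fg$ on $s_iHz_l$.\qed
\end{proof}

\begin{theorem}\label{thm:all}
For every field $k$ and every finite group $G$,
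$$
\rk k[G]\les|G|^{2\omega/3}\le|G|^{3/2}.
$$
\end{theorem}
\begin{proof}
Let $n=|G|>1$. Starting from $G$, apply Theorem~\ref{thm:lev} as long as the current subgroup has composite order greater than $n^{2/3}$. Let $H$ be the subgroup reached and $m$ its index.

If $|H|>n^{2/3}$, then $H$ has prime order. The coset decomposition used for the first line of~\eqref{eq:cases} works for any subgroup, with left cosets for one factor and right cosets for the other. It gives $\rk k[G]\le m^2\rk k[H]\les mn\le n^{4/3}\le n^{2\omega/3}$.

Otherwise $n^{1/3}<|H|\le n^{2/3}$. Apply Lemma~\ref{lem:cover} to $H\subseteq G$ with $a=\lceil n^{2/3}/|H|\rceil$, and to $1\subseteq H$ with $a'=\lceil n^{1/3}\rceil$. We obtain
\begin{align*}
\phi_G&\le\mm{a,m,b}\otimes\phi_H,& b&=O(n^{1/3}\log n),\\
\phi_H&\le\mm{a',|H|,b'},& b'&=O(|H|n^{-1/3}\log n).
\end{align*}
The trilinear form of $\phi_H$ can be written as the coefficient of $1$ in $f_1f_2f_3$, which is invariant under cyclic shifts. So also $\phi_H\le\mm{|H|,b',a'}$, and hence
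$$
\phi_G\le\mm{a|H|,\ mb',\ ba'}.
$$
All three dimensions are $O(n^{2/3}\log n)$, so the rank is at most $n^{2\omega/3+o(1)}$.\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Matrix multiplication controls the complexity of group algebras from above and below even when the Wedderburn decomposition carries almost no information. The bounds do not yet meet, and we leave three questions.

\begin{enumerate}
\item We have not reached the semisimple exponent $\omega/2$ in the modular case. Is the exponent of $p$-groups in Corollary~\ref{cor:main} equal to $\omega/2$?
\item Does $\rk k[G]\les|G|^{\omega-1}$ hold for all finite groups? Better sum-free sets cannot remove the extra factor in Theorem~\ref{thm:main}, because $\theta_q$ is optimal~\cite{Bccg}. Nonabelian composition factors are a further obstacle.
\item Does $t(G)=o(|G|)$ alone imply $\rk k[G]\ge3|G|-o(|G|)$ in the modular case? Theorem~\ref{thm:three} leaves this open, in particular for $p$-groups.
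\end{enumerate}

\end{document}
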